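# One Deployment Identifies the Causal Model: Lookahead Counterfactual Fairness without Known Structural Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual fairness (CF) constrains a prediction, and lookahead counterfactual fairness (LCF) constrains the status that individuals reach by responding to it. Both are defined through a structural causal model, which static data do not determine. We show that the strategic response behind LCF also reveals this model. Features may be an unknown smooth invertible function of arbitrarily dependent exogenous variables. Observations before and after the deployment of **one** single-peaked predictor then identify the exogenous variables up to an affine map, in every dimension and without a causal graph. This holds for smooth mechanisms when effort varies across individuals, and for analytic mechanisms even when it does not. It covers gradient steps and exact best responses with unknown, group-specific quadratic costs. Unless the exogenous law has an affine symmetry, the CF and LCF of every other predictor are identified as well. In contrast, no predictor can guarantee LCF from static data, except in trivial cases. Finally, we give an algorithm that learns the model from one A/B test and matches the best fairness–accuracy trade-off under the true model up to $n^{-1/2+\epsilon}$.

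## 1 Introduction

Machine learning (ML) scores guide decisions on credit, employment and education, and people change their behavior to improve these scores. Fair predictions can therefore leave disparities intact or enlarge them (Liu et al., 2018). *Counterfactual fairness* (Kusner et al., 2017) asks that a person's prediction would not have changed had the person belonged to another group. Zuo et al. (2024) introduced *lookahead counterfactual fairness*, which makes the same demand of the person's future status. They modeled the response as a gradient step in the exogenous variables and constructed LCF predictors for linear causal models.

However, using either notion requires the causal model. The algorithm of Zuo et al. starts by fitting linear structural equations and takes the step size as an input. For general nonlinear models this first step is impossible. With two or more exogenous variables, models that generate the same data can have different counterfactuals (Nasr-Esfahany & Kiciman, 2023). Existing remedies restrict the mechanisms or need auxiliary variables or interventions. LCF appears to make matters worse, since it also depends on how people would have responded in the counterfactual world.

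This work shows that responses supply the missing information. People move along straight lines in the exogenous space, in directions set by the score and their costs. We prove that no nonlinear change of coordinates preserves this structure, even for a single fixed score. The contributions are as follows:

- Static data cannot guarantee LCF for any predictor, unless the outcome is independent of the features and the group (Theorem 4.1).
- One deployment of a single-peaked predictor identifies the causal model and the response parameters up to affine changes of coordinates (Theorem 5.1). No genericity is assumed. Further deployments add no information, and we determine exactly when counterfactuals are unique (Corollary 5.1).
- For generic mechanisms, the same holds for any predictor whose gradient is nonzero almost everywhere, including linear scores. Effort may then be confounded with the exogenous variables (Theorem 5.2).
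- A convex program recovers the exogenous variables. This yields an algorithm for learning under LCF at a nearly parametric rate (Theorem 6.1).

## 2 Related Work

Work on CF under model uncertainty enforces or evaluates fairness across several candidate models (Russell et al., 2017; Valério et al., 2026). Downstream effects of causally fair decisions are studied by Hu & Zhang (2022), Tang et al. (2023) and Bian et al. (2026). Counterfactuals are known to be identifiable for scalar monotone mechanisms (Nasr-Esfahany et al., 2023), triangular mechanisms (Chen & Du, 2025) and optimal transport mechanisms (Ribeiro et al., 2025). Braun et al. (2026) study identification through covariate heterogeneity and symmetries. We impose no shape constraint and use no auxiliary covariate.

The idea of learning causal structure from incentives is due to earlier work. Miller et al. (2020) connect incentive design to causal inference. Shavit et al. (2020) and Harris et al. (2022) recover linear effects by varying the predictor. The closest work in this line is Yan et al. (2023), who orient an unconfounded graph with known skeleton. Their number of deployments grows with the number of features. They observe only the distribution after each deployment, whereas we observe each person before and after.

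In representation learning, Singer & Coifman (2008) recover latent geometry from local diffusion, and Brehmer et al. (2022) use pairs observed before and after interventions on every variable. A recent preprint (arXiv:2612.07642) needs $\lceil\log_2(d+1)\rceil$ intervention environments. The closest formulation to ours is that of Ahuja et al. (2022). They show that latent variables are identified up to conjugacies between admissible dynamics, and evaluate this ambiguity for affine dynamics with $d+1$ offsets. We determine it for a single unknown nonlinear response. Our proofs adapt the classical method of Sternberg (1957), which treats Taylor coefficients first and then controls the remainder by contraction.

## 3 Problem Formulation

Let $A\in\mathcal A$ be a sensitive attribute with finitely many values, at least two, each of positive probability. Let $X\in\mathbb R^d$ be the features and $Y\in\mathbb R$ the status. Throughout, *smooth* means $C^\infty$.

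### 3.1 Background: counterfactuals

The structural equations are

$$X=f_A(U),\qquad Y=f_Y(X,A,U_Y).\tag{1}$$

Each $f_a$ is a smooth diffeomorphism of $\mathbb R^d$. The vector $U$ has a positive density, and its coordinates may be dependent. The variable $U_Y$ is uniform on $(0,1)$, and $f_Y$ is continuous and nondecreasing in $U_Y$. Each individual also has an unobserved *effort* $\eta>0$, with essential supremum $\bar\eta<\infty$. The variables $A$, $(U,\eta)$ and $U_Y$ are mutually independent.

The counterfactual $A\leftarrow\check a$ holds $(U,\eta,U_Y)$ fixed. An individual $(x,a)$ thus has counterfactual features $f_{\check a}(f_a^{-1}(x))$.

### 3.2 Downstream effects

A *predictor* is a function $g(x,a)$ that is smooth in $x$. Write $\phi_a(u)=g(f_a(u),a)$. Each group has an unknown positive definite matrix $C_a$, the inverse of its cost matrix. We consider two response rules:

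$$U'=U+\eta\,C_A\nabla\phi_A(U),\tag{2}$$

$$U'\in\arg\max_v\Big\{\phi_A(v)-\tfrac1{2\eta}(v-U)^{\mathrm T}C_A^{-1}(v-U)\Big\}.\tag{3}$$

The *gradient response* (2) follows Rosenfeld et al. (2020), and the *best response* (3) follows Hardt et al. (2016). Under (3) we take $g$ bounded above and $\eta$ independent of $U$, so the maximizer is almost surely unique. The future features and status are $X'=f_A(U')$ and $Y'=f_Y(X',A,U_Y)$.

A *model* $\mathcal M$ consists of these functions, matrices and laws. Models being compared always use the same response rule. Zuo et al. use (2) with $C_a=I$ and a known constant $\eta$. Their predictors may also read $U_Y$, which is covered here by appending $Y$ to $X$.

**Definition 3.1 (LCF; Zuo et al., 2024).** A predictor satisfies LCF if, for all $a,\check a$ and almost all $x$, the variables $Y'_{A\leftarrow a}$ and $Y'_{A\leftarrow\check a}$ have the same law given $X=x,A=a$.

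## 4 LCF with an Unknown Causal Model

One might hope to avoid identification by choosing a predictor that is fair in every model fitting the data. No such predictor exists.

**Theorem 4.1 (Static data cannot guarantee LCF).** Let $d\ge2$. Consider a model with response (2), constant effort and a smooth density of $U$, in which $Y$ is not independent of $(A,X)$. For every predictor there is a model, with the same law of $(A,X,Y)$, the same exogenous law and the same costs, in which the predictor violates LCF.

*Proof sketch.* Composing one $f_{\check a}$ with a diffeomorphism that preserves the law of $U$ leaves the data unchanged. Such a map can send an individual's counterfactual future to almost any location. See Appendix A.1. ∎

We therefore add one observation. The *deployment law* of a predictor $g_0$ is the joint law of $(A,X,Y,X')$ when $g_0$ is used. Some ambiguity remains whatever is deployed.

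**Definition 4.1 (Equivalence).** Models $\mathcal M$ and $\tilde{\mathcal M}$ are *equivalent* if they share $f_Y$ and the law of $A$, and there are $\kappa>0$ and affine bijections $\ell_a(u)=L_au+b_a$ such that, for all $a$,

$$\tilde f_a\circ\ell_a=f_a,\qquad \tilde C_a=\kappa L_aC_aL_a^{\mathrm T},\qquad(\tilde U,\kappa\tilde\eta)\overset d=(\ell_a(U),\eta).$$

## 5 Identification from One Deployment

**Definition 5.1 (Peaked predictor).** A predictor $g_0$ is *peaked* if each $g_0(\cdot,a)$ tends to $-\infty$ at infinity and has exactly one critical point $x_a^*$, where its Hessian is nonsingular.

This condition does not involve the causal model. Every strongly concave score is peaked. For gradient responses we also need the usual condition that steps do not overshoot:

$$C_a^{-1}+\bar\eta\,\nabla^2\phi_a(u)\succ0\quad\text{for all }u,a.\tag{4}$$

For example, if the $f_a$ have bounded first and second derivatives, (4) holds for small positive multiples of $-\sqrt{1+|x|^2}$. Best responses need no such condition.

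**Theorem 5.1 (One deployment identifies the model).** Let $g_0$ be peaked. Let $\mathcal M$ and $\tilde{\mathcal M}$ be models in which effort is independent of the exogenous vector. Under response (2), assume that both satisfy (4) for $g_0$. Suppose that one of the following holds:

- (i) $\eta$ is not almost surely constant;
- (ii) all $f_a$ and $\tilde f_a$ are real analytic.

If $g_0$ has the same deployment law in both models, then the models are equivalent.

*Proof sketch.* We must show that $h=\tilde f_a^{-1}\circ f_a$ is affine. Among people with the same features, the rank of the future score reveals the rank of the effort. Hence $h$ conjugates the two responses at each effort quantile.

In case (i), two quantiles give three collinear points whose ratio $h$ preserves. A convexity argument eliminates all nonlinear Taylor coefficients of $h$ at the peak, and contraction makes $h$ affine nearby. This propagates everywhere because responses climb toward the peak.

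With constant effort, $h$ preserves both the score and its gradient step. The resulting equations for the Taylor coefficients turn out to be nonsingular for every spectrum of the Hessian. See Appendices A.2–A.4. ∎

The decision maker can always arrange (i), since scoring a random half of the population with $2g_0$ doubles their effort.

The peak cannot simply be omitted. If $f_a=\mathrm{id}$, $C_a=I$ and $g_0=x_1$, any reparametrization of $(u_2,\dots,u_d)$ goes undetected. The next theorem shows that such examples are exceptional.

**Theorem 5.2 (Arbitrary predictors and confounded effort).** Let $d\ge2$ and consider response (2). Fix the matrices $C_a$ and a predictor with $\nabla_xg_0\ne0$ almost everywhere. There are residual, hence dense, sets $\mathcal R_a$ of diffeomorphisms in the Whitney $C^\infty$ topology with the following property. Suppose $f_a\in\mathcal R_a$ for all $a$, and the support of $(U,\eta)$ contains $\mathbb R^d\times[0,t_0]$ for some $t_0>0$. Then every model with the same deployment law is equivalent to $\mathcal M$.

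*Proof sketch.* A one-parameter family of response segments passes through each point, and $h$ keeps them straight. Straightness is a cubic equation in the direction, and generic directions satisfy no nonzero cubic. So $h$ keeps all lines straight. See Appendix A.5. ∎

The competing model need not be generic, and (4) is not assumed.

Let $\mathrm{Sym}$ be the group of affine bijections $\sigma$ with $(\sigma(U),\eta)\overset d=(U,\eta)$.

**Corollary 5.1 (Identification of CF and LCF).** In the setting of Theorem 5.1 or 5.2:

- (a) The deployment law of $g_0$ determines the deployment law of every predictor.
- (b) For $a\ne\check a$, the counterfactual maps compatible with it are exactly $f_{\check a}\circ\sigma\circ f_a^{-1}$, with $\sigma\in\mathrm{Sym}$.
- (c) If $\mathrm{Sym}$ is trivial, it determines the joint law of $A$ and $(X_{A\leftarrow a},Y_{A\leftarrow a},Y'_{A\leftarrow a})_{a\in\mathcal A}$ under every predictor. In particular, it determines which predictors satisfy CF or LCF.

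An explicit generic condition makes $\mathrm{Sym}$ trivial. It uses fourth moments in the manner of Cardoso (1989). For a random vector $Z$ with finite fourth moments and nonsingular covariance $\Sigma$, put $\bar Z=Z-\mathbb EZ$, $r=\bar Z^{\mathrm T}\Sigma^{-1}\bar Z$, and

$$b=\mathbb E[r\bar Z],\qquad Q=\mathbb E[r\bar Z\bar Z^{\mathrm T}]\Sigma^{-1},\qquad F_Z=[\,b,\ Qb,\ \dots,\ Q^{d-1}b\,].$$

Call $Z$ *skewed* if $F_Z$ is invertible, and then set $\mathsf N_Z(z)=F_Z^{-1}(z-\mathbb EZ)$. An affine bijection $\ell$ with linear part $L$ sends $b$ to $Lb$ and $Q$ to $LQL^{-1}$. Hence

$$\mathsf N_{\ell(Z)}\circ\ell=\mathsf N_Z,\tag{5}$$

so a skewed law has no nontrivial affine symmetry. For independent standardized coordinates, $b_i=\mathbb EZ_i^3$ and $Q=\mathrm{diag}(\mathbb EZ_i^4+d-1)$. Nonzero third moments and distinct fourth moments then suffice. Thus $\det F_Z$ is a nonzero rational function of the first four moments.

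## 6 Learning under LCF

This section turns identification into an algorithm. We use response (2) with an unknown constant effort, and the following compact version of the model.

- $U$ is skewed, and its support is a compact convex set $\Omega$. The feature domains $K_a=f_a(\Omega)$ are given.
- $Y=m_A(X)+\varepsilon_Y$, where each $m_a$ is smooth and $\varepsilon_Y$ is a bounded centered function of $U_Y$.
- Each of $n$ independent individuals receives $g_0$ or $2g_0$ by a recorded coin flip. Here $g_0$ is peaked and $x_a^*$ is interior to $K_a$. Responses to $2g_0$ satisfy (4) on $\Omega$ and stay in $\Omega$.
- $\mathcal G$ is a class of predictors, bounded in $C^{d+2}(\mathbb R^d)$, whose responses stay in $\Omega$.

We use population versions of the metrics of Zuo et al.:

$$\mathrm{MSE}(g)=\mathbb E(g(X,A)-Y)^2,\qquad \mathrm{AFCE}(g)=\max_{a,\check a}\mathbb E\big|Y'_{A\leftarrow a}-Y'_{A\leftarrow\check a}\big|.$$

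Note that $\mathrm{AFCE}(g)=0$ implies LCF.

Let $R_{j,a}(x)$ be the future features of $(x,a)$ under $jg_0$, for $j=1,2$. Both $R_{j,a}$ and $m_a$ are ordinary regression functions. In the algorithm, every minimization may be solved up to an additive error $\delta$.

> **Algorithm 1: Training under LCF with an unknown causal model**
>
> **Input:** the sample; estimates $\hat R_{j,a},\hat m_a$; parameters $\delta,\epsilon,k,\Lambda$; a tolerance $\zeta\ge0$.
>
> 1. For each $a$, find $\hat h_a$ by the convex program
> $$\min_h\ \sup_{K_a}\big|h-2h\circ\hat R_{1,a}+h\circ\hat R_{2,a}\big|\quad\text{s.t.}\quad h(x_a^*)=0,\ \ Dh(x_a^*)=I,\ \ \|h\|_{C^k(\mathbb R^d)}\le\Lambda.$$
> 2. Set $\hat E_a=\mathsf N_Z\circ\hat h_a$, where $Z$ has the empirical law of $\hat h_a(X)$ in group $a$.
> 3. Let $\hat f_a$ minimize $\sup_{K_a}|f\circ\hat E_a-\mathrm{id}|$ subject to $\|f\|_{C^k(\mathbb R^d)}\le\Lambda$.
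> 4. Let $\hat C_a$ minimize $\sup_{K_a}|\hat E_a\circ\hat R_{1,a}-\hat E_a-C\,(D\hat f_a\circ\hat E_a)^{\mathrm T}\nabla_xg_0|$.
> 5. Put $\hat u_i=\hat E_{a_i}(x_i)$. For each $g$ and $a$, simulate the future features of $\hat u_i$ using $\hat f_a$, $\hat C_a$ and unit effort. Move them to a nearest point of $K_a$ and apply $\hat m_a$. Use these values to compute $\widehat{\mathrm{AFCE}}(g)$.
>
> **Output:** $\hat g\in\mathcal G$ minimizing the empirical MSE subject to $\widehat{\mathrm{AFCE}}(g)\le\zeta+\delta^{1-\epsilon}$.

**Theorem 6.1 (Matching the known-model optimum).** For every $\epsilon\in(0,1)$ there is $k$ such that the following holds for each sufficiently large fixed $\Lambda$. Let $n^{-1/2}\le\delta=\delta_n\to0$. Suppose the input estimates have uniform error at most $\delta$ on $K_a$ with probability tending to one, and some $g\in\mathcal G$ has $\mathrm{AFCE}(g)\le\zeta$. Then, with probability tending to one,

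$$\mathrm{AFCE}(\hat g)\le\zeta+2\delta^{1-\epsilon},\qquad \mathrm{MSE}(\hat g)\le\inf_{g\in\mathcal G:\ \mathrm{AFCE}(g)\le\zeta}\mathrm{MSE}(g)+\delta^{1-\epsilon}.$$

*Proof sketch.* The equation $h-2h\circ R_{1,a}+h\circ R_{2,a}=0$ is linear in $h$, and $f_a^{-1}$ solves it. A quantitative form of Theorem 5.1 shows that smooth approximate solutions are close to affine functions of $f_a^{-1}$. Identity (5) aligns the groups. See Appendix A.7. ∎

Suppose the density of $U$ is bounded above and away from zero on $\Omega$. Each $K_a$ fills a fixed fraction of every small ball centered in it. Local polynomial regression then has uniform error $O_P((\log n/n)^{s/(2s+d)})$ for every $s$ (Stone, 1982; see Audibert & Tsybakov, 2007, for such supports). This remains true if $X'$ is recorded with independent, bounded, centered errors. Both excess terms in Theorem 6.1 can therefore be made $O(n^{-1/2+\epsilon})$ for any $\epsilon>0$. The exponent does not depend on $d$, although the required sample size depends on $d$ and on the model.

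## 7 Conclusion

Static data cannot guarantee LCF. Under the response model on which LCF was built, one deployment reveals the causal model, and fair predictors can then be learned almost as well as if the model were known.

The results rely on paired observations, invertible mechanisms, and costs that are quadratic in the exogenous variables. They are theoretical, and we make no claim about running time. It remains open whether analyticity can be dropped from Theorem 5.1 when effort is constant.

## References

- Ahuja, Hartford, Bengio. Properties from mechanisms: an equivariance perspective on identifiable representation learning. ICLR, 2022.
- Audibert, Tsybakov. Fast learning rates for plug-in classifiers. *Ann. Statist.*, 2007.
- Berger. *Geometry I*. Springer, 1987.
- Bian, Wang, Shi, Qi. Double fairness policy learning. arXiv:2601.19186, 2026.
- Boothby. Transitivity of the automorphisms of certain geometric structures. *Trans. AMS*, 1969.
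- Braun, Daoud, Peña. Symmetries of counterfactuals. arXiv:2611.22948, 2026.
- Brehmer, de Haan, Lippe, Cohen. Weakly supervised causal representation learning. NeurIPS, 2022.
- Cardoso. Source separation using higher order moments. ICASSP, 1989.
- Chen, Du. Exogenous isomorphism for counterfactual identifiability. arXiv:2505.02212, 2025.
- Hardt, Megiddo, Papadimitriou, Wootters. Strategic classification. ITCS, 2016.
- Harris, Ngo, Stapleton, Heidari, Wu. Strategic instrumental variable regression. ICML, 2022.
- Hirsch. *Differential Topology*. Springer, 1976.
- Hu, Zhang. Achieving long-term fairness in sequential decision making. AAAI, 2022.
- Kusner, Loftus, Russell, Silva. Counterfactual fairness. NeurIPS, 2017.
- Liu, Dean, Rolf, Simchowitz, Hardt. Delayed impact of fair machine learning. ICML, 2018.
- *Logarithmic interventions suffice for nonlinear causal representation learning.* arXiv:2612.07642, 2026.
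- Miller, Milli, Hardt. Strategic classification is causal modeling in disguise. ICML, 2020.
- Nasr-Esfahany, Alizadeh, Shah. Counterfactual identifiability of bijective causal models. ICML, 2023.
- Nasr-Esfahany, Kiciman. Counterfactual (non-)identifiability of learned structural causal models. arXiv:2301.09031, 2023.
- Ribeiro, Santhirasekaram, Glocker. Counterfactual identifiability via dynamic optimal transport. arXiv:2510.08294, 2025.
- Rosenfeld, Hilgard, Ravindranath, Parkes. From predictions to decisions: using lookahead regularization. NeurIPS, 2020.
- Russell, Kusner, Loftus, Silva. When worlds collide. NeurIPS, 2017.
- Shavit, Edelman, Axelrod. Causal strategic linear regression. ICML, 2020.
- Singer, Coifman. Non-linear independent component analysis with diffusion maps. *Appl. Comput. Harmon. Anal.*, 2008.
- Sternberg. Local contractions and a theorem of Poincaré. *Amer. J. Math.*, 1957.
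- Stone. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 1982.
- Tang, Chen, Liu, Zhang. Tier balancing. ICLR, 2023.
- Valério, Zerva, Pinto, Santos, Carreiro. Counterfactual fairness with graph uncertainty. arXiv:2601.03203, 2026.
- van der Vaart, Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
- Yan, Gupta, Lipton. Discovering optimal scoring mechanisms in causal strategic prediction. arXiv:2302.06804, 2023.
- Zuo, Xie, Tan, Zhang, Khalili. Lookahead counterfactual fairness. TMLR, 2024. arXiv:2412.01065.

## A Proofs

### A.1 Proof of Theorem 4.1

We use the following theorem (Boothby, 1969). On a connected manifold of dimension at least two, the compactly supported diffeomorphisms preserving a given smooth volume form act transitively.

Suppose $g$ satisfies LCF in all the models described. Put $Q_a(z)=f_Y(f_a(z),a,\cdot)$ and $T_au=u+\eta C_a\nabla\phi_a(u)$. Fix $a\neq\check a$, and replace $f_{\check a}$ by $f_{\check a}\circ\sigma$, where the diffeomorphism $\sigma$ preserves the law of $U$. The law of $(A,X,Y)$ is unchanged. LCF equates two quantile functions:

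$$Q_a(T_au)=Q_{\check a}\Big(\sigma\big(u+\eta C_{\check a}\nabla(\phi_{\check a}\circ\sigma)(u)\big)\Big).$$

By continuity this holds for every $u$.

If $\phi_{\check a}$ is constant, the right side is $Q_{\check a}(\sigma(u))$, and $\sigma(u)$ can be any point. Otherwise fix $u$ with $T_{\check a}u\ne u$. For any $z\ne u$, choose $\sigma$ compactly supported in $\mathbb R^d\setminus\{u\}$ with $\sigma(T_{\check a}u)=z$. The right side is then $Q_{\check a}(z)$.

In both cases $Q_{\check a}$ is constant and equals a value of $Q_a$. Since $a\neq\check a$ were arbitrary, $f_Y$ does not depend on $(x,a)$. This contradicts the assumption on $Y$. ∎

### A.2 Normalization and properties of responses

Suppose two models have the same deployment law. They share the law of $A$. They also share $f_Y$, which is the continuous version of the conditional quantile function of $Y$.

Fix a group and drop its subscript. Both response rules commute with a change of coordinates $u\mapsto Lu+b$ when $C$ is replaced by $LCL^{\mathrm T}$. So we may assume $C=\tilde C=I$. With $h=\tilde f^{-1}\circ f$,

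$$\tilde\phi\circ h=\phi,\qquad (h(U),h(U'))\overset d=(\tilde U,\tilde U').\tag{6}$$

To prove equivalence it suffices to show, in each group, that for some $s>0$,

$$h(u)=Lu+b,\qquad L^{\mathrm T}L=sI,\qquad(\tilde U,\tilde\eta)\overset d=(h(U),s\eta).\tag{7}$$

Indeed, $s=\mathbb E\tilde\eta/\mathbb E\eta$ is then the same for all groups, and we take $\kappa=1/s$.

If $g_0$ is peaked, so is $\phi$. After a translation and rotation, its peak is $0$ and $H=\nabla^2\phi(0)$ is diagonal and negative definite. For $0<t\le\bar\eta$, let $\Gamma_t(u)$ be the set of responses of $u$ at effort $t$. Put $\Gamma_0(u)=\{u\}$, and write $T_tu$ for the response when it is unique.

**Lemma A.1.** Let $g_0$ be peaked. Under (3), or under (2) and (4), the following hold.

1. $(t,u)\mapsto\Gamma_t(u)$ is nonempty, locally bounded and has closed graph. For each $t$, the response is unique for almost every $u$.
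2. If $u\ne0$, $s<t$, $v\in\Gamma_s(u)$ and $v'\in\Gamma_t(u)$, then $\phi(v)<\phi(v')$.
3. For $t>0$, $T_t$ is well defined and smooth near $0$ and fixes $0$. Its derivative there is $I+tH$ under (2) and $(I-tH)^{-1}$ under (3). In both cases the eigenvalues lie in $(0,1)$.
4. For $t>0$ there is a continuous $W$, tending to $-\infty$ at infinity, such that $W((1-\theta)u+\theta v)>W(u)$ whenever $u\ne0$, $v\in\Gamma_t(u)$ and $0<\theta\le1$.
5. Under (3), if $v\in\Gamma_t(u)$, $0<s<t$ and $w=v+\frac st(u-v)$, then $\Gamma_s(w)=\{v\}$.

*Proof.* Under (2), condition (4) gives

$$\tfrac{d}{dt}\phi(u+t\nabla\phi(u))>(1-t/\bar\eta)|\nabla\phi(u)|^2\ge0$$

for $u\ne0$ and $0<t\le\bar\eta$. Parts 1–4 follow, with $W=\phi$.

Under (3), maximizers exist, and every $v\in\Gamma_t(u)$ satisfies

$$|v-u|^2\le2t(\phi(0)-\phi(u)),\qquad u=v-t\nabla\phi(v).\tag{8}$$

The bound and continuity of the objective give local boundedness and the closed graph. Every maximizer is a subgradient at $u$ of the finite convex function $\max_v\{u\cdot v-|v|^2/2+t\phi(v)\}$. This function is differentiable almost everywhere, which proves part 1. Part 3 follows from (8) and the inverse function theorem.

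For part 2, optimality gives

$$2s(\phi(v')-\phi(v))\le|v'-u|^2-|v-u|^2\le2t(\phi(v')-\phi(v)).$$

So $\phi(v')\ge\phi(v)$. Equality would imply $v\in\Gamma_t(u)$, hence $s\nabla\phi(v)=t\nabla\phi(v)$, and so $u=v=0$.

For part 4, take $W(u)=\max_v\{\phi(v)-|v-u|^2/2t\}$, which is continuous and tends to $-\infty$. If $u\ne0$, then $v\ne u$ by (8). Every $z=(1-\theta)u+\theta v$ is closer to $v$ than $u$ is, so $W(z)\ge\phi(v)-|v-z|^2/2t>W(u)$.

For part 5, strict convexity of the squared norm gives

$$\frac{|z-w|^2}{s}\ge\frac{|z-u|^2}{t}-\frac{|w-u|^2}{t-s},$$

with equality only at $z=v$. Since $v$ maximizes $\phi(z)-|z-u|^2/2t$, it is the unique maximizer of $\phi(z)-|z-w|^2/2s$. ∎

### A.3 Two rigidity lemmas

**Lemma A.2 (Three collinear points).** Let $T$ be smooth near $0$, with $T(0)=0$ and $DT(0)=\mathrm{diag}(1-\lambda_i)$, where $0<\lambda_i<1$. For $\theta\in(0,1)$ put $S=(1-\theta)\mathrm{id}+\theta T$ and

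$$\mathcal Le=(1-\theta)e+\theta\,e\circ T-e\circ S.$$

There is an integer $k_0\ge2$ such that, on every sufficiently small closed ball $B$ centered at $0$,

$$\|e\|_{C^0(B)}\le c\,\|\mathcal Le\|_{C^{k_0}(B)}$$

for all $e\in C^{k_0}(B)$ with $e(0)=0$ and $De(0)=0$. The constant $c$ does not depend on $e$.

*Proof.* Choose $\rho<1$ with $|Tu|,|Su|\le\rho|u|$ near $0$. Choose $k_0\ge2$ with $(1+\theta)\rho^{k_0}\le(1-\theta)/2$. Write $E=\|\mathcal Le\|_{C^{k_0}(B)}$.

For a multi-index $\alpha$ with $|\alpha|\ge2$, let $\pi(t)=\prod_i(1-t\lambda_i)^{\alpha_i}$. Then

$$\mathcal Lu^\alpha=\big[(1-\theta)\pi(0)+\theta\pi(1)-\pi(\theta)\big]u^\alpha+O(|u|^{|\alpha|+1}).$$

On $[0,1]$, $\pi$ is a product of at least two positive decreasing affine functions. So $\pi''>0$, and the bracket is positive. Thus $\mathcal L$, followed by Taylor truncation, is triangular and invertible on the span of the monomials of degrees $2,\dots,k_0-1$.

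Write $e=P+z$, where $P$ is the Taylor polynomial of degree $k_0-1$. Both $z$ and $\mathcal Lz$ are $O(|u|^{k_0})$. So $\mathcal LP$ and $\mathcal Le$ have the same truncation, and the coefficients of $P$ are at most $cE$ in size. Taylor's theorem applied to $\mathcal Lz=\mathcal Le-\mathcal LP$ gives $|\mathcal Lz(u)|\le cE|u|^{k_0}$.

The number $N=\sup_{B\setminus\{0\}}|z(u)|/|u|^{k_0}$ is finite, and the definition of $\mathcal L$ gives

$$(1-\theta)N\le cE+(1+\theta)\rho^{k_0}N.$$

Hence $N\le2cE/(1-\theta)$. ∎

**Lemma A.3 (One gradient step).** Let $\psi$ be smooth near $0$ with $\nabla\psi(0)=0$, and put $G=\mathrm{id}+\nabla\psi$. Suppose $M=DG(0)=\mathrm{diag}(\mu_i)$, where either all $\mu_i>1$ or all $\mu_i\in(0,1)$. Let $h$ be smooth, with $h(0)=0$, $Dh(0)=I$ and

$$Dh(u)^{\mathrm T}\big(h(Gu)-h(u)\big)=\nabla\psi(u)\tag{9}$$

near $0$. Then all derivatives of $h-\mathrm{id}$ vanish at $0$.

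*Proof.* By induction, it suffices to show that $\xi=0$ whenever $h=\mathrm{id}+\xi+O(|u|^{n+1})$ with $\xi$ a homogeneous polynomial map of degree $n\ge2$. The terms of degree $n$ in (9) give

$$\xi(Mu)-\xi(u)+D\xi(u)^{\mathrm T}(M-I)u=0.$$

With $\chi(u)=\xi(u)\cdot(M-I)u$, this reads $\xi(Mu)-M\xi(u)+\nabla\chi(u)=0$.

Fix $\alpha$ with $|\alpha|=n+1\ge3$. Indices below range over $\{i:\alpha_i\ge1\}$. Let $z_i$ be $\mu_i-1$ times the coefficient of $u^\alpha/u_i$ in $\xi_i$. The coefficient of $u^\alpha$ in $\chi$ is $\bar z=\sum_iz_i$. Comparing coefficients gives

$$D_iz_i+\alpha_i\bar z=0,\qquad D_i=\frac{\mu^\alpha-\mu_i^2}{\mu_i(\mu_i-1)}.\tag{10}$$

Put $\nu_i=\max(\mu_i,1/\mu_i)>1$ and $p=\nu^\alpha$. Then $D_i=\omega(\nu_i)/(\nu_i-1)$, where

$$\omega(x)=p/x-x\ \text{ if all }\mu_i>1,\qquad \omega(x)=1-x^2/p\ \text{ if all }\mu_i<1.$$

In both cases $\omega$ is strictly decreasing on $(0,\infty)$ and vanishes at $\sqrt p$.

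**Case 1: all $D_i>0$.** Summing $z_i=-\alpha_i\bar z/D_i$ gives $\bar z\,(1+\sum_i\alpha_i/D_i)=0$. So $\bar z=0$ and $z=0$.

**Case 2: some $D_i\le0$.** Then $\nu_i^2\ge p$. Since $p$ is a product of at least three factors larger than one, $\alpha_i=1$. Let $r=p/\nu_i=\prod_{j\ne i}\nu_j^{\alpha_j}$. This product has at least two factors, so $\nu_j<r\le\sqrt p$ for $j\ne i$. Hence $D_j>0$ for $j\ne i$.

If $D_i=0$, then (10) gives $\bar z=0$, then $z_j=0$ for $j\ne i$, and finally $z_i=0$.

If $D_i<0$, then $\omega(r)>0$. Substituting $p=r\nu_i$ in either formula for $\omega$ gives

$$1+\frac1{D_i}=-\frac{r-1}{\omega(r)}.$$

Moreover $\omega(\nu_j)>\omega(r)$ for $j\neq i$, and $\sum_{j\ne i}\alpha_j(\nu_j-1)\le r-1$. Therefore

$$\sum_{j\ne i}\frac{\alpha_j}{D_j}=\sum_{j\ne i}\frac{\alpha_j(\nu_j-1)}{\omega(\nu_j)}<\frac{r-1}{\omega(r)}.$$

Thus $1+\sum_j\alpha_j/D_j<0$, and we conclude as in Case 1.

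Every coefficient of $\xi$ occurs for some $\alpha$, so $\xi=0$. ∎

### A.4 Proof of Theorem 5.1

Normalize both models as in Appendix A.2. Then $h(0)=0$.

**Step 1: matching effort quantiles.** Fix $\tau\in(0,1)$, and let $q,\tilde q>0$ be the lower $\tau$-quantiles of $\eta,\tilde\eta$. For almost every $u$ we have $u\ne0$ and $\Gamma_q(u)=\{v\}$. Condition on $U=u$, which leaves the law of $\eta$ unchanged.

By Lemma A.1(2), $\Pr(\phi(U')\le\phi(v))=\Pr(\eta\le q)\ge\tau$. If $y<\phi(v)$, part 1 gives $q'<q$ with $\phi>y$ on $\Gamma_{q'}(u)$. Then $\Pr(\phi(U')\le y)\le\Pr(\eta<q')<\tau$. So $\phi(v)$ is the lower $\tau$-quantile of the future score.

Since $q$ lies in the support of $\eta$, part 1 shows that $v$ lies in the conditional support of $U'$. That support is contained in the compact set $\bigcup_{0\le t\le\bar\eta}\Gamma_t(u)$. By part 2, $v$ is the only point of this set with score $\phi(v)$.

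Thus $v$ is determined by the conditional law and the score. The same holds in $\tilde{\mathcal M}$, so (6) gives $h(T_qu)=\tilde T_{\tilde q}h(u)$ for almost every $u$. Taking limits with part 1, we obtain, for every $u$,

$$\Gamma_q(u)=\{v\}\ \Longrightarrow\ h(v)\in\tilde\Gamma_{\tilde q}(h(u)).\tag{11}$$

**Step 2: the linear part.** Let $L=Dh(0)$. Differentiating (11) at $0$ with Lemma A.1(3) gives $qLH=\tilde q\tilde HL$. From (6), $L^{\mathrm T}\tilde HL=H$. Hence $qL^{\mathrm T}L=\tilde qI$.

It follows that $s=\tilde q/q$ does not depend on $\tau$, that $L^{\mathrm T}L=sI$, and that $\tilde\eta\overset d=s\eta$. Replace $\tilde U$ by $L^{-1}\tilde U$ and $\tilde\eta$ by $\tilde\eta/s$, which keeps $\tilde C=I$. Now $Dh(0)=I$ and $\tilde q=q$. Since effort is independent of the exogenous vector, (7) follows once we show $h=\mathrm{id}$.

**Step 3: nonconstant effort.** Choose two quantiles $t_1<t_2$. Suppose $\Gamma_{t_2}(u)=\{v\}$, and let $w=(1-\theta)u+\theta v$.

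Under (2), take $\theta=t_1/t_2$. Then (11) gives

$$h(v)=h(u)+t_2\nabla\tilde\phi(h(u)),\qquad h(w)=h(u)+t_1\nabla\tilde\phi(h(u)).$$

Under (3), take $\theta=1-t_1/t_2$. Lemma A.1(5) gives $\Gamma_{t_1}(w)=\{v\}$, so (8) and (11) give

$$h(u)=h(v)-t_2\nabla\tilde\phi(h(v)),\qquad h(w)=h(v)-t_1\nabla\tilde\phi(h(v)).$$

In both cases $e=h-\mathrm{id}$ satisfies

$$e(w)=(1-\theta)e(u)+\theta e(v).\tag{12}$$

Lemma A.2 with $T=T_{t_2}$ shows that $e=0$ near $0$.

Suppose the open set $Z=\{e\ne0\}$ is nonempty. Take $W$ from Lemma A.1(4) for $t_2$. Choose $u_n\in Z$ with unique responses $v_n$ and with $W(u_n)\to\sup_ZW$. Along a subsequence, $u_n\to u\ne0$ and $v_n\to v\in\Gamma_{t_2}(u)$.

Both $W(v)$ and $W((1-\theta)u+\theta v)$ exceed $W(u)=\sup_ZW$. So for large $n$, neither $v_n$ nor $(1-\theta)u_n+\theta v_n$ lies in $Z$. Then (12) gives $e(u_n)=0$, a contradiction. Hence $h=\mathrm{id}$.

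**Step 4: constant effort.** Let $\eta\equiv t$, so that (ii) holds and $h$ is analytic. Put $\psi=t\phi$ under (2) and $\psi=-t\phi$ under (3), and define $\tilde\psi$ likewise. Near $0$, the map $G=\mathrm{id}+\nabla\psi$ is $T_t$ in the first case and $T_t^{-1}$ in the second.

By (11), $h(Gu)-h(u)=\nabla\tilde\psi(h(u))$ near $0$. Multiplying by $Dh(u)^{\mathrm T}$ and using (6) gives (9). The eigenvalue condition holds by Lemma A.1(3). Lemma A.3 and analytic continuation give $h=\mathrm{id}$. ∎

### A.5 Proof of Theorem 5.2

Fix a group and take $C=\tilde C=I$.

**Step 1: the generic condition.** For $w\in\mathbb R^d$ and small $t$, the implicit function theorem defines $v(t)$ by $v(t)=\nabla\phi(w-tv(t))$. There are $J=\binom{d+2}3$ cubic monomials in $v(t)$. Let $\Delta_f(w)$ be their Wronskian at $t=0$. If $\Delta_f(w)\ne0$, no nonzero cubic form vanishes at $v(t)$ for all small $t>0$.

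Differentiating the defining equation gives

$$v^{(n)}(0)=(-1)^nD^{n+1}\phi(w)[v(0),\dots,v(0),\,\cdot\,]+P_n,$$

where $P_n$ is a polynomial in the derivatives of $\phi$ at $w$ of order at most $n$. So $\Delta_f(w)$ is a polynomial in the derivatives of orders $1,\dots,J$.

This polynomial is not zero. When $v(0)\ne0$, the displayed leading term can be any vector, so we can prescribe the derivatives of $v$ successively. Prescribe those of the curve $v_i(t)=\exp(4^it)$. Its cubic monomials are exponentials with distinct rates, so their Wronskian is a nonzero Vandermonde determinant.

For an open ball $B$, let $\mathcal O_B$ be the open set of diffeomorphisms $f$ with $\Delta_f\not\equiv0$ on $B$. To see that it is dense, take any $f$ and a point $w\in B$ with $\nu=\nabla g_0(f(w))\ne0$. Choose a smooth function $p$, supported in a small neighborhood of $w$, such that the polynomial is nonzero at the derivatives of $\phi+p$. For small $\lambda$, the implicit function theorem gives $f_\lambda=f+\beta_\lambda\nu$ with $g_0\circ f_\lambda=\phi+\lambda p$. Here $\beta_\lambda$ vanishes outside the support of $p$ and tends to $0$ smoothly. Since $\Delta_{f_\lambda}(w)$ is a nonzero polynomial in $\lambda$, we have $f_\lambda\in\mathcal O_B$ for all small $\lambda\ne0$.

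In the Whitney topology, diffeomorphisms form an open subset of a Baire space (Hirsch, 1976, Chapter 2). Let $\mathcal R$ be the intersection of the $\mathcal O_B$ over all rational balls. For $f\in\mathcal R$, $\Delta_f\ne0$ on a dense set.

**Step 2: $h$ is affine.** The support of $(\tilde U,\tilde U')$ consists of pairs $(z,z+t\nabla\tilde\phi(z))$. By (6) and the support assumption, $h$ therefore maps each segment $u+[0,t_0]\nabla\phi(u)$ into $h(u)+\mathbb R\nabla\tilde\phi(h(u))$.

For small $t>0$, the segment starting at $w-tv(t)$ passes through $w$ with direction $v(t)$. Hence

$$D^2h(w)[v,v]\wedge Dh(w)v=0$$

for $v=v(t)$. The components of the left side are cubic forms in $v$. They vanish identically when $\Delta_f(w)\ne0$, and so for every $w$ by continuity.

Thus $h$ maps every line to a regular curve of zero curvature, which lies in a line. A bijection of $\mathbb R^d$, $d\ge2$, that preserves collinearity is affine (Berger, 1987, Section 2.6). Write $h(u)=Lu+b$.

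**Step 3: costs and effort.** By (6), $\nabla\tilde\phi(h(u))=L^{-\mathrm T}\nabla\phi(u)$. So $Lv\wedge L^{-\mathrm T}v=0$ for every value $v$ of $\nabla\phi$, including each $v(t)$. Multiply these quadratic forms by a nonzero linear form and use a point with $\Delta_f\neq0$. They must vanish identically, so $L^{\mathrm T}L=sI$ for some $s>0$.

Now $h(U')-h(U)=s\eta\,\nabla\tilde\phi(h(U))$. The gradient is almost surely nonzero, so effort is a function of the two positions. Then (6) gives (7). ∎

### A.6 Proof of Corollary 5.1

(a) Compatible models are equivalent. Within each group they differ by an affine change of coordinates and a reciprocal rescaling of effort and $C_a$. Neither changes any deployment law.

(b) An equivalent model has counterfactual map $f_{\check a}\circ\ell_{\check a}^{-1}\circ\ell_a\circ f_a^{-1}$. Since $(\ell_a(U),\eta)\overset d=(\ell_{\check a}(U),\eta)$, the map $\ell_{\check a}^{-1}\circ\ell_a$ lies in $\mathrm{Sym}$. Conversely, given $\sigma\in\mathrm{Sym}$, take $\kappa=1$, $\ell_{\check a}=\sigma^{-1}$, and the identity in the other groups. This defines an equivalent model that satisfies the same assumptions on competing models.

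(c) If $\mathrm{Sym}$ is trivial, all $\ell_a$ equal one map $\ell$. Couple the models by $\tilde U=\ell(U)$ and $\tilde\eta=\eta/\kappa$, with common $A$ and $U_Y$. All factual and counterfactual variables then coincide almost surely. ∎

### A.7 Proof of Theorem 6.1

By (5), we may choose exogenous coordinates with $\mathsf N_U=\mathrm{id}$. Absorb $\eta$ into $C_a$. We work on the event that the input errors are at most $\delta$. Constants may depend on the model, $g_0$, $\mathcal G$, $k$ and $\Lambda$. We use the standard interpolation inequality on the convex body $\Omega$:

$$\|F\|_{C^j}\le c\,\|F\|_{C^0}^{1-j/k}\,\|F\|_{C^k}^{j/k},\qquad0\le j\le k.\tag{13}$$

**Step 1: a global estimate.** Fix a group. Let $u^*$ be the peak, and let $S,T$ be the responses to $g_0,2g_0$. Then $S=(\mathrm{id}+T)/2$, and both maps preserve $\Omega$. After an affine change of coordinates, Lemma A.2 applies with $\theta=1/2$ on a neighborhood $B\subset\Omega$ of $u^*$.

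By (4) and compactness, both maps increase $\phi$ by at least some $\gamma>0$ on $\Omega\setminus B$. So every sequence of applications of $S$ and $T$ reaches $B$ within a bounded number of steps. Apply the identity $e=2\mathcal Le+2e\circ S-e\circ T$ recursively, stopping each branch in $B$. This gives

$$\|e\|_{C^0(\Omega)}\le c\,\|\mathcal Le\|_{C^{k_0}(\Omega)}\quad\text{whenever }e(u^*)=0,\ De(u^*)=0.\tag{14}$$

Take one $k_0$ for all groups, and choose $k>k_0$ with $(1-k_0/k)(1-1/k)>1-\epsilon$. Put $\rho=\delta^{1-k_0/k}$ and $\rho'=\rho^{1-1/k}$. Then $n^{-1/2}\le\rho\le\rho'=o(\delta^{1-\epsilon})$ for large $n$.

**Step 2: the exogenous variables.** Let $h^*=Df(u^*)(f^{-1}-u^*)$. Cut off $h^*$ and $f$ outside neighborhoods of $K$ and $\Omega$, respectively, and let $\Lambda$ bound their $C^k$ norms in all groups.

Then $h^*$ is feasible in line 1 and has objective $O(\delta)$. So $\hat h$ also has objective $O(\delta)$. Since $\hat h$ is Lipschitz, the same bound holds with $R_j$ in place of $\hat R_j$.

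The function $e=(\hat h-h^*)\circ f$ vanishes at $u^*$ together with its derivative. It satisfies $\|\mathcal Le\|_{C^0(\Omega)}=O(\delta)$ and $\|\mathcal Le\|_{C^k(\Omega)}=O(1)$. By (13) and (14), $\sup_K|\hat h-h^*|=O(\rho)$.

The first four empirical moments of $\hat h(X)$ are therefore within $O_P(\rho)$ of the moments of $h^*(X)$, an affine image of $U$. Near a skewed law, $\mathsf N$ depends smoothly on these moments. By (5), $\sup_K|\hat E-f^{-1}|=O_P(\rho)$ in every group.

**Step 3: mechanisms and costs.** The cut-off $f$ has objective $O_P(\rho)$ in line 3. Hence $\|\hat f-f\|_{C^0(\Omega)}=O_P(\rho)$, and (13) gives $\|\hat f-f\|_{C^1(\Omega)}=O_P(\rho')$.

The true $C$ then has objective $O_P(\rho')$ in line 4. The Hessian at $u^*$ is nonsingular, so the values of $\nabla\phi$ at $d$ fixed points of $\Omega$ form a basis. Evaluating the objective at the corresponding points of $K$ gives $\hat C-C=O_P(\rho')$.

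**Step 4: fairness and accuracy.** True responses stay in $\Omega$, and the maps $\hat f_a$, $D\hat f_a$ and $\nabla_xg$ are uniformly bounded and Lipschitz. So the simulated future features have error $O_P(\rho')$, uniformly in $i$, $a$ and $g\in\mathcal G$. Moving to a nearest point of $K_a$ at most doubles this error. The simulated statuses thus estimate $m_a(X'_{A\leftarrow a})$ with error $O_P(\rho')$. The noise $\varepsilon_Y$ cancels in AFCE.

On bounded sets, $\mathcal G$ has $C^1$ metric entropy $O(r^{-d/(d+1)})$ at scale $r$ (van der Vaart & Wellner, 1996, Theorem 2.7.1). The true integrands of AFCE and MSE are bounded and Lipschitz in $g$ for this norm. The entropy integral converges, so their sample means have uniform error $O_P(n^{-1/2})$.

Both criteria are therefore estimated uniformly over $\mathcal G$ with error $o_P(\delta^{1-\epsilon})$. With probability tending to one, every $g$ with $\mathrm{AFCE}(g)\le\zeta$ is feasible, and every feasible $g$ has $\mathrm{AFCE}(g)\le\zeta+2\delta^{1-\epsilon}$. Comparing empirical MSEs gives the second bound. ∎
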